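\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Test}{\mathrm{Test}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The exact trade-off between higher-order evaluations and convex subproblems for composite problems with a fixed number of residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized Taylor methods of order $p\ge2$ find near-stationary points of $F_0(x)+g(F(x))+h(x)$ with $\mathcal O(\epsilon^{-(p+1)/p})$ evaluations of the smooth data, but they solve nonconvex subproblems globally. We determine what such rates cost when only convex subproblems are solved. We assume that $F_0$ and $F$ have Lipschitz first and $p$th derivatives, $g$ is convex and Lipschitz, and $h$ is convex and accessed through an oracle for convex subproblems. The number $m\ge1$ of components of $F$ is fixed and the dimension is arbitrary. Up to factors $\epsilon^{o(1)}$, we prove that $\epsilon^{-\alpha}$ evaluations and $\epsilon^{-w}$ convex subproblems suffice if and only if
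\[
\alpha\ge\tfrac{p+1}{p},\qquad w\ge2,\qquad w\ge\alpha+m\big(p+3-(p+1)\alpha\big).
\]
Thus the optimal evaluation rate can be reached with Gauss-Newton subproblems for every $p$, and it takes $\epsilon^{-2-(m-1)(p-1)/p+o(1)}$ of them. The method is deterministic. The lower bounds hold for randomized algorithms and $g=\|\cdot\|$. Under the nonuniform strong exponential time hypothesis, the growth of the exponent with $m$ is also unavoidable in running time when $h$ is given explicitly by a program.
\end{abstract}

\section{Introduction}
We study the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x):=F_0(x)+g(F(x))+h(x),
\end{equation}
where $F_0$ and the residual map $F=(F_1,\dots,F_m)$ are smooth, $g$ is convex and Lipschitz continuous, and $h$ is closed and convex. For $F_0=0$ this is the problem of Nabou and Necoara \cite{NN25}, and \eqref{eq:problem} is in turn an instance of their problem with $m+1$ components. When $g$ is a multiple of the Euclidean norm, it covers constrained nonlinear least-squares and the exact penalty formulation of
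\[
\min_{x\in\R^n} F_0(x)+h(x)\quad\text{s.t.}\quad F(x)=0 .
\]
Let $S_f(y)=\dist(0,\partial f(y))$. We call $x$ \emph{$(\epsilon,\delta)$-stationary} if $S_f(y)\le\epsilon$ for some $y$ with $\|y-x\|\le\delta$. A method that looks for such a point spends two resources: evaluations of $F_0$, $F$ and their derivatives, and solutions of subproblems involving $g$ and $h$.

\medskip
\noindent\textbf{Gauss-Newton and Taylor methods:} The regularized Gauss-Newton method linearizes $F_0$ and $F$, so its subproblems are convex. It finds an $(\epsilon,\epsilon)$-stationary point with $\mathcal O(\epsilon^{-2})$ evaluations and as many subproblems \cite{Nes07,DP19}. The methods of \cite{NN22,NN25} use Taylor polynomials of order $p$ instead. They reach an $(\epsilon,\mathcal O(\epsilon^{1/p}))$-stationary point with $\mathcal O(\epsilon^{-(p+1)/p})$ evaluations, which is the optimal order already for smooth problems \cite{BGMST17,CDHS20}. This guarantee requires a nearly global minimizer of a nonconvex model at each iteration. Cartis, Gould and Toint \cite{CGT20} get the same order from local solutions, but for a weaker criticality measure, which we do not consider here.

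The question is whether convex programming can deliver the faster rate. For $p=2$, $g=\|\cdot\|$ and quadratic $h$, \cite[Theorem 5.1]{NN25} asserts that the subproblem has the same value as a convex dual problem. This is not true in general. Take $F(x)=(x^2-1,x)$ on $\R$, $h=0$, current point $0$ and regularization parameter $M=1$. The subproblem has value at least $\min\|F\|=\sqrt3/2$. In the notation of \cite{NN25}, dual feasibility gives $-u_1<w/4$, so the dual value is at most $\max_{w\ge0}(w/4-w^3/12)=1/6$. For fixed $m$, this particular subproblem is within reach of the algebraic methods of \cite{GP05}, at cost $n^{\mathcal O(m)}$. For $p=3$ the subproblem contains the NP-hard minimization of a cubic form over a sphere \cite{Nes03}, and with bound constraints even the usual inexact cubic step is hard \cite{KPP26}.

The closest work is that of Hamaguchi, Marumo and Takeda \cite{HMT26}, who count both resources for $F_0+h$, that is, for $m=0$. They show that deterministic methods need $\Omega(\epsilon^{-2})$ proximal calls. They also show that $\mathcal O(\epsilon^{-2})$ proximal calls and $\mathcal O(\epsilon^{-(p+1)/p})$ evaluations can be achieved together, so in that case the two resources do not compete.

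\medskip
\noindent\textbf{Contributions:} We find the whole region of attainable pairs of exponents for \eqref{eq:problem}. The oracles and the word ``attainable'' are defined in Section~\ref{sec:prelim}. Throughout the paper,
\[
\beta=\beta(\alpha):=p+3-(p+1)\alpha .
\]

\begin{theorem}\label{th:main}
Fix $m\ge1$ and $p\ge2$, and consider problems \eqref{eq:problem} of any dimension that satisfy Assumption~\ref{as:1}, with $h$ accessed through convex calls. Up to factors $\epsilon^{o(1)}$, an $(\epsilon,\epsilon)$-stationary point is attainable with $\epsilon^{-\alpha}$ evaluations and $\epsilon^{-w}$ convex calls if and only if
\[
\alpha\ge\frac{p+1}{p}\qquad\text{and}\qquad w\ge\max\{2,\ \alpha+m\beta(\alpha)\}.
\]
\end{theorem}

\noindent In more detail, our results are the following.

\smallskip
\noindent (i) We give a deterministic \emph{look-ahead Taylor approximation} method (LATA) that attains the whole region with Gauss-Newton subproblems (Theorem~\ref{th:upper}). In particular, for fixed $m$ and every $p$, it reaches the rate of \cite{NN25} up to a factor $\log^3(1/\epsilon)$ with polynomially many convex subproblems. Both counts are independent of $n$.

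\smallskip
\noindent (ii) We prove \emph{matching lower bounds} for randomized algorithms (Theorem~\ref{th:lower}). They hold for $g=\|\cdot\|$, and even if an $(\epsilon,1)$-stationary point is accepted. So the two resources do not compete when $m=1$, and they do for every $m\ge2$. The two ends of the trade-off are
\[
(\alpha,w)=\Big(\frac{p+1}{p},\ 2+\frac{(m-1)(p-1)}{p}\Big)\qquad\text{and}\qquad(\alpha,w)=\Big(\frac{m(p+3)-2}{m(p+1)-1},\ 2\Big).
\]
For $p=2$, the evaluation exponent $3/2$ costs $w=(m+3)/2$. With $w=2$, the best evaluation exponents for $m=1,2,3$ are $3/2$, $8/5$ and $13/8$.

\smallskip
\noindent (iii) The lower bounds extend to $\|F(x)\|+h(x)$ with one more residual (Corollary~\ref{cor:nls}). Under the nonuniform strong exponential time hypothesis, for large $m$, they also extend to the \emph{running time} of algorithms that are given a program for $h$, with $\epsilon^{-(1-\gamma)m\beta}$ in place of $\epsilon^{-\alpha-m\beta}$ for any fixed $\gamma>0$ (Theorem~\ref{th:time}).

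\smallskip
\noindent\textit{Content}. Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:method} describes LATA and Section~\ref{sec:conv} analyzes it. Section~\ref{sec:lower} proves the lower bounds and Theorem~\ref{th:main}. Section~\ref{sec:appl} treats least-squares and explicitly given $h$.

\section{Notations and preliminaries}\label{sec:prelim}
Vectors carry the Euclidean norm and derivatives carry the induced operator norm. We write $T_p^F(\cdot\,;\bar x)$ for the Taylor polynomial of order $p$ of $F$ at $\bar x$. Hidden constants depend only on $m$ and $p$, and $\epsilon$ is assumed small in terms of $m$ and $p$.

\begin{assumption}\label{as:1}
The data of problem \eqref{eq:problem} satisfy:
\begin{enumerate}
\item $F_0$ and $F$ are $p$ times differentiable, and their first and $p$th derivatives are $1$-Lipschitz.
\item $g$ is convex and $1$-Lipschitz, and $h$ is proper, closed and convex.
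\item The starting point $x_0\in\dom h$ satisfies $f(x_0)-\inf f\le1$.
\end{enumerate}
\end{assumption}

\noindent Any other constants reduce to these after scaling $F$ and $f$. Under Assumption~\ref{as:1} the function $f+\|\cdot\|^2$ is convex and $\partial f=\nabla F_0+\nabla F^T\partial g(F)+\partial h$, see \cite{DP19}. In particular, $\langle\zeta,d\rangle\le f'(x;d)$ for all $\zeta\in\partial f(x)$ and all directions $d$.

The function $g$ is known to the algorithm. The other data are accessed as follows.
\begin{itemize}
\item An \emph{evaluation} at $x$ returns the derivatives of orders $0,\dots,p$ of $F_0$ and $F$ at $x$.
\item A \emph{convex call} takes a closed strongly convex function $\psi$ whose domain meets $\dom h$. It returns the minimizer of $h+\psi$ and the germ of $h$ at this minimizer.
\end{itemize}
Convex calls include proximal maps and Gauss-Newton subproblems. They also include values and subgradients of $h$, by taking for $\psi$ the indicator of a point.

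We call $(\alpha,w)$ \emph{attainable} if for every $\gamma>0$ some possibly randomized algorithm returns an $(\epsilon,\epsilon)$-stationary point of every instance with probability at least $2/3$, using $\mathcal O(\epsilon^{-\alpha-\gamma})$ evaluations and $\mathcal O(\epsilon^{-w-\gamma})$ convex calls.

\section{Look-ahead Taylor approximation method}\label{sec:method}
A stationary point of the Taylor model may disappear once the true value of $F$ is revealed, and an evaluation made there then brings little progress. However, the Taylor remainder enters $g$ only through a vector in $\R^m$. Before it pays for an evaluation, LATA tries all possible values of this vector on the model. If one of them opens a long descent path, the path is a descent path of $f$ as well. If none does, LATA has prepared a reply to every possible answer and can stop soon. The remainder changes as the point moves, so the replies are organized in a tree of decreasing scales.

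Fix $\alpha\in[\frac{p+1}{p},\frac{p+3}{p+1}]$, so that $0\le\beta\le\frac{p-1}{p}$. Define
\[
\kappa=\lceil\log(1/\epsilon)\rceil,\qquad\mu=\epsilon/\kappa,\qquad r=\epsilon^{\alpha-1}\kappa^{-2},\qquad\lambda=(3r)^p .
\]
Let $J\ge0$ be the least integer with $4\lambda r\kappa^{1-J}\le\epsilon^2$. For $j=0:J$ define
\[
\rho_j=r\kappa^{j-J},\qquad u_j=4\lambda\kappa\rho_j,\qquad d_j=\mu\rho_j ,
\]
and put $d_{-1}=\epsilon^2$. At level $j$, these are the radius of movement, the uncertainty in the remainder and the required decrease. For small $\epsilon$ we have
\begin{equation}\label{eq:par}
4\lambda\kappa^2\le\mu,\quad u_j\le d_j/\kappa,\quad u_j\le\kappa^j\epsilon^2,\quad\kappa^J\le\epsilon^{-\beta},\quad J+1\le\kappa,\quad\rho_0\ge\epsilon .
\end{equation}
The first inequality follows from $p(\alpha-1)\ge1$ and implies the second. The third holds because $u_0\le\epsilon^2$. If $J=0$, the last three are immediate. If $J\ge1$, minimality of $J$ gives $u_1>\epsilon^2$. Then $\kappa^J<4\lambda r\kappa^2\epsilon^{-2}\le\epsilon^{-\beta}$, so $J\le\kappa/\log\kappa$, and $\mu\rho_0\ge u_1>\epsilon^2$.

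Let $\mathcal N_0=\{0\}\subset\R^m$. For $j\ge1$, let $\mathcal N_j$ be a $(u_{j-1}/2)$-net of the ball of radius $u_j$ around $0$ in $\R^m$, contained in this ball. By a volume argument we may take $|\mathcal N_j|\le(5\kappa)^m$.

Given a center $\bar x$, let $P_0=T_p^{F_0}(\cdot\,;\bar x)$ and $P=T_p^F(\cdot\,;\bar x)$. On the ball $\mathcal B$ of radius $3r$ around $\bar x$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\|\nabla F_0-\nabla P_0\|\le\lambda,\qquad\|\nabla F-\nabla P\|\le\lambda,\qquad\|D^2P_0\|\le2,\qquad\|D^2P\|\le2 .
\end{equation}
For a shift $v\in\R^m$ and a convex quadratic $\psi$, define
\[
\Phi_{v,\psi}(y)=P_0(y)+g(P(y)+v)+h(y)+\psi(y).
\]
Changing $v$ to $v'$ changes this function by at most $\|v-v'\|$. Its Gauss-Newton model at $x$ is the convex function
\begin{equation}\label{eq:model}
\ell(z)=(P_0+\psi)(x)+\langle\nabla(P_0+\psi)(x),z-x\rangle+g\big(P(x)+v+\nabla P(x)(z-x)\big)+h(z).
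\end{equation}

\begin{algorithm}[ht]
\caption{LATA}\label{alg}
\noindent\textbf{Procedure} $\Test_{-1}(x,v,\psi)$. Compute $\hat x=\argmin_z\ell(z)+5\|z-x\|^2$, with $\ell$ from \eqref{eq:model}. If $\|\hat x-x\|\le\epsilon$, record $\hat x$ and return (success, $x$). Otherwise return (failure, $x+\epsilon(\hat x-x)/\|\hat x-x\|$).

\medskip
\noindent\textbf{Procedure} $\Test_j(x,v,\psi)$, $j\ge0$. Set $y=x$ and $\psi'=\psi+\frac{\mu}{\rho_j}\|\cdot-x\|^2$. For each $v'\in v+\mathcal N_j$ in turn:
\begin{enumerate}
\item If $\Phi_{v',\psi'}(y)>\Phi_{v',\psi'}(x)$, reset $y=x$.
\item If $\Phi_{v,\psi}(y)\le\Phi_{v,\psi}(x)-d_j$, return (failure, $y$).
\item Call $\Test_{j-1}(y,v',\psi')$ and replace $y$ by the returned point. If the call failed, go to step 2. If it succeeded, record it as the \emph{child} for $v'$ and pass to the next $v'$.
\end{enumerate}
After the last $v'$, return success and whichever of $x$ and $y$ has the smaller value of $\Phi_{v,\psi}$.

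\medskip
\noindent\textbf{Main loop.} Start with $\bar x=x_0$. Make an evaluation at $\bar x$ and call $\Test_J(\bar x,0,0)$. If it fails, take the returned point as the new center and repeat.

\medskip
\noindent\textbf{Final phase.} Start from the successful call $\Test_J$. At a call $\Test_j(x,v,\psi)$ with $j\ge0$, evaluate $F(x)$ and pass to the child whose shift $v'$ is nearest to $F(x)-P(x)$. At level $-1$, output the recorded point $\hat x$.
\end{algorithm}

\noindent The tests make no evaluations. Each $\Test_{-1}$ solves one Gauss-Newton subproblem and needs the value of $h$ at one new point at most. The nested quadratic terms play the same role as in the Borwein-Preiss variational principle \cite{BP87}.

\section{Convergence analysis of LATA}\label{sec:conv}
We first show that the tests stay local and that each failure brings a decrease. Let $A=5^{m+1}$.

\begin{lemma}\label{lem:test}
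Let Assumption~\ref{as:1} hold. Every call $\Test_j(x,v,\psi)$ made by LATA terminates and has the following properties.
\begin{enumerate}
\item The returned point $y$ satisfies $\Phi_{v,\psi}(y)\le\Phi_{v,\psi}(x)$. In case of failure, $\Phi_{v,\psi}(y)\le\Phi_{v,\psi}(x)-d_j$.
\item If $j\ge0$, its calls to $\Test_{j-1}$ start within $2\rho_j$ of $x$, and all its iterates lie within $3\rho_j$ of $x$.
\item If $j\ge1$, it makes at most $A\kappa^m$ calls to $\Test_{j-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove the first two properties by induction over the operations, in the order in which they are executed.

Suppose that step 3 is reached in a call of level $j\ge0$. By step 1 and property 1 for the earlier inner calls, $\Phi_{v',\psi'}(y)\le\Phi_{v',\psi'}(x)$. By step 2, $\Phi_{v,\psi}(y)>\Phi_{v,\psi}(x)-d_j$. Hence
\[
\frac{\mu}{\rho_j}\|y-x\|^2\le\Phi_{v',\psi}(x)-\Phi_{v',\psi}(y)\le d_j+2u_j\le4\mu\rho_j ,
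\]
so $\|y-x\|\le2\rho_j$. A step at level $-1$ has length $\epsilon\le\rho_0$, and $2\rho_j+3\rho_{j-1}\le3\rho_j$. This gives property 2 and shows that all iterates lie in $\mathcal B$.

For $j\ge0$, property 1 holds by construction. Let $j=-1$ and suppose that the call fails. The function $\ell+5\|\cdot-x\|^2$ is $10$-strongly convex, so $\ell(\hat x)\le\ell(x)-10\|\hat x-x\|^2$. By convexity of $\ell$, the returned point $y$ satisfies $\ell(y)\le\ell(x)-10\epsilon^2$. We have $\|D^2\psi\|\le\sum_i2\mu/\rho_i\le3$, so \eqref{eq:taylor} gives $\Phi_{v,\psi}(y)\le\ell(y)+4\epsilon^2$. Since $\ell(x)=\Phi_{v,\psi}(x)$, property 1 follows.

A call of level $0$ terminates, because each inner failure lowers $\Phi_{v,\psi'}\ge\Phi_{v,\psi}$ by at least $\epsilon^2$. Now let $j\ge1$, and follow the value $\Phi_{v',\psi'}(y)$ at the start of the inner calls. It is at most $\Phi_{v,\psi}(x)+u_j$ at the first call, and it always exceeds $\Phi_{v,\psi}(x)-d_j-u_j$. It drops by at least $d_{j-1}$ after a failure. It rises by at most $2u_j$ after a success, when $v'$ changes. Therefore the number of failures before the last inner call is at most
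\[
\frac{d_j+2u_j|\mathcal N_j|}{d_{j-1}}\le\kappa+2|\mathcal N_j| .
\]
In total there are at most $1+\kappa+3|\mathcal N_j|\le A\kappa^m$ inner calls.
\end{proof}

\noindent Next we show that one success at the top level is enough, whatever the true remainder is. The last step of the proof is the standard passage from a short model step to a nearby almost stationary point \cite{DIL21}.

\begin{lemma}\label{lem:final}
Let Assumption~\ref{as:1} hold. The final phase makes at most $J+1$ evaluations, and its output is $(128\epsilon,\epsilon)$-stationary.
\end{lemma}

\begin{proof}
The remainder $e=F-P$ is $\lambda$-Lipschitz on $\mathcal B$. We claim that each visited call $\Test_j(x,v,\psi)$ with $j\ge0$ satisfies $\|e(x)-v\|\le u_j$. For $j=J$ we have $e(\bar x)=v=0$. If the claim holds at a level $j\ge1$, the chosen shift satisfies $\|e(x)-v'\|\le u_{j-1}/2$. The child starts at a point $y$ with $\|y-x\|\le2\rho_j$, so
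\[
\|e(y)-v'\|\le u_{j-1}/2+2\lambda\rho_j=u_{j-1}.
\]
This proves the claim. At level $0$ the shift does not change. Hence the last call $\Test_{-1}(x,v,\psi)$ satisfies $\|e(x)-v\|\le u_0+2\lambda\rho_0\le2\epsilon^2$. By property 2 of Lemma~\ref{lem:test}, each of the $J+1$ quadratic terms of $\psi$ has gradient of norm at most $6\mu$ at $x$. Thus $\|\nabla\psi(x)\|\le6\epsilon$.

Let $\ell_f$ be the Gauss-Newton model of $f$ itself at $x$, so that $|f(z)-\ell_f(z)|\le\|z-x\|^2$ on $\dom h$. By the bounds above and \eqref{eq:taylor}, there is a constant $b$ such that
\[
|\ell_f(z)-\ell(z)-b|\le2\epsilon^2+8\epsilon\|z-x\|\qquad\forall z\in\dom h .
\]
Moreover, $10(x-\hat x)\in\partial\ell(\hat x)$ and $\|\hat x-x\|\le\epsilon$. Writing $t=\|z-\hat x\|$, we obtain
\[
f(z)-f(\hat x)\ge-(22\epsilon^2+20\epsilon t+t^2)\ge-32(\epsilon^2+t^2).
\]
Let $z$ minimize $f+64\|\cdot-\hat x\|^2$. Then $64t^2\le f(\hat x)-f(z)\le32(\epsilon^2+t^2)$, so $t\le\epsilon$. The optimality condition at $z$ gives $S_f(z)\le128\epsilon$.
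\end{proof}

\begin{theorem}\label{th:upper}
Let Assumption~\ref{as:1} hold and let $\alpha\in[\frac{p+1}{p},\frac{p+3}{p+1}]$. Run with $\epsilon/128$ in place of $\epsilon$, LATA returns an $(\epsilon,\epsilon)$-stationary point. It uses
\[
\mathcal O\big(\epsilon^{-\alpha}\log^3(1/\epsilon)\big)\ \text{evaluations}\qquad\text{and}\qquad\mathcal O(\epsilon^{-2})+\epsilon^{-\alpha-m\beta-o(1)}\ \text{convex calls},
\]
where the $o(1)$ term is $\mathcal O(1/\log\log(1/\epsilon))$.
\end{theorem}

\begin{proof}
Correctness is Lemma~\ref{lem:final}. We count for the parameter $\epsilon$, since the factor $128$ affects only constants. Let $n_j$ be the total number of calls of level $j$.

On $\mathcal B\cap\dom h$ we have $|f-\Phi_{0,0}|\le6\lambda r\le\mu r/2$. So each failure at level $J$ lowers $f$ by at least $\mu r/2$, and
\[
n_J\le1+\frac{2}{\mu r}=\mathcal O(\epsilon^{-\alpha}\kappa^3).
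\]
Together with $J+1\le\kappa$, this bounds the number of evaluations.

By Lemma~\ref{lem:test}, $n_j\le n_J(A\kappa^m)^{J-j}$ for $j\ge0$. At most $n_0$ calls of level $-1$ succeed. To count those that fail, we follow one number through an iteration of the main loop, namely the value $E=\Phi_{v,\psi}(y)$ for the point, shift and quadratic currently in use. It evolves as follows.
\begin{itemize}
\item Entering a test adds a quadratic centered at the current point, which leaves $E$ unchanged.
\item Dropping this quadratic on exit, or resetting the point, does not increase $E$.
\item A failure at level $-1$ lowers $E$ by at least $\epsilon^2$.
\item A call of level $j\ge1$ changes the shift at most $|\mathcal N_j|+1$ times, including the return to $v$. Each change raises $E$ by at most $2u_j\le2\kappa^j\epsilon^2$.
\end{itemize}
The iteration begins with $E=f(\bar x)$. It ends at the returned point $y$ with $E\ge f(y)-6\lambda r\ge f(y)-\kappa^J\epsilon^2$. Summing over the main loop, the differences $f(\bar x)-f(y)$ telescope. So the number of failures at level $-1$ is at most
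\[
\epsilon^{-2}+n_J\kappa^J+\sum_{j=1}^J4(5\kappa)^m\kappa^jn_j\le\epsilon^{-2}+\mathcal O\big(n_J\kappa^{m+1}A^J\kappa^{mJ}\big).
\]
Finally, $\kappa^{mJ}\le\epsilon^{-m\beta}$ and $J\le\log(1/\epsilon)/\log\kappa$, so $A^J=\epsilon^{-\mathcal O(1/\log\kappa)}$.
\end{proof}

\section{Matching lower bounds}\label{sec:lower}
The hard instance is a chain of blocks, in the spirit of \cite{CDHS20}. Each block must move along a hidden direction, its \emph{key}. The descent in a block can start only when a shared variable $y\in\R^m$ lies in one particular cell among $K^m$. The residual $F$ pulls $y$ to this cell, but only after the previous blocks are finished. An algorithm can therefore learn a key either from one evaluation or from about $K^m$ convex calls.

\subsection{The hard instance}
We use two choices of the integers $K$ and $R$:
\begin{itemize}
\item[(a)] for $\alpha\in[\frac{p+1}{p},\frac{p+3}{p+1}]$, $K$ is the largest power of two not exceeding $\epsilon^{-\beta}$, and $R=\lceil\epsilon^{\alpha-2}\log(1/\epsilon)\rceil$;
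\item[(b)] $K=1$ and $R=\lceil\log(1/\epsilon)\rceil$.
\end{itemize}
Since $(p+1)(2-\alpha)=p-1+\beta$ and $\beta\le\frac{p-1}{p}$, we have
\begin{equation}\label{eq:KR}
R\ge K\log(1/\epsilon)\ \text{ in both cases},\qquad R^{p+1}\ge K\epsilon^{1-p}\ \text{ in case (a)} .
\end{equation}
Let $q\ge m\log_2K$ be an integer of order $\log(1/\epsilon)$, and let $c_0$ be a small rational constant. Let $\sigma$ be the power of two with $2\epsilon\sqrt q/c_0\le\sigma<4\epsilon\sqrt q/c_0$, and put $N=\lfloor1/(\sigma^2R)\rfloor$. Then $N$ is of order $\epsilon^{-\alpha}/\log^2(1/\epsilon)$ in case (a), and of order $\epsilon^{-2}/\log^2(1/\epsilon)$ in case (b).

The keys are $k_1,\dots,k_N\in\{\pm1\}^q$. The first $m\log_2K$ signs of $k_i$, read as binary digits, define a \emph{cell} $y_i\in\{0,2,\dots,2K-2\}^m$. The variables are the blocks $\xi_1,\dots,\xi_N\in\R^q$ and $y\in\R^m$.

Fix a piecewise polynomial $C^{p+1}$ function $\Gamma:\R\to[0,1]$ with rational data, equal to $0$ on $(-\infty,2/3]$ and to $1$ on $[1,\infty)$. Let $\theta(t)$ equal $0$ for $t\le1$, $(t-1)^2/2$ for $1\le t\le2$, and $t-3/2$ for $t\ge2$. Define
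\begin{align*}
\tau_i&=\min_{a=1:q}k_{i,a}\xi_{i,a}, & b_i&=1-\Gamma\big(1-\|\xi_i/R-k_i\|^2\big),\\
\omega_i&=\Gamma\Big(b_i-\sum_{l<i}b_l\Big), & s_i&=4\,\omega_i\,\Gamma\big(1-\|y-y_i\|^2\big),
\end{align*}
and $V(\xi)=\sum_i\omega_iy_i$. Note that $b_i=0$ when $\xi_i=Rk_i$, and that $b_i\equiv1$ near any point with $\tau_i\le R/3$. So $\omega_i$ marks the first unfinished block. A similar smooth marker is used in \cite{ACDFSW23}. With $\mathcal X=[-R,R]^{qN}\times[0,2K]^m$, put
\[
\varphi(\xi,y)=\sum_{i=1}^N\big(\|\xi_i\|_\infty-3\theta(\tau_i+s_i)\big)+1_{\mathcal X}(\xi,y),
\]
where $1_{\mathcal X}$ is the indicator function of $\mathcal X$. In the variable $x=\sigma(\xi,y)$, the instance is
\begin{equation}\label{eq:hard}
F_0(x)=-\tfrac12\|x\|^2,\qquad F(x)=c_0\Lambda\sigma^2\big(y-V(\xi)\big),\qquad h(x)=c_0\sigma^2\varphi(\xi,y)+\tfrac12\|x\|^2,
\end{equation}
with $g=\|\cdot\|$ and $x_0=0$. Here $\Lambda$ is an integer constant with $\Lambda\ge1+3\sup_{i,\xi,y}\|\nabla_ys_i\|$. Let $h_j$ be obtained from $h$ by deleting the terms $-3\theta(\tau_i+s_i)$ with $i>j$. It depends only on $k_1,\dots,k_j$. Below, $C$ denotes constants that depend only on $m$ and $p$.

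\begin{lemma}\label{lem:class}
Near any point, at most one $\omega_i$ is not identically zero, and $\|D^l\omega_i\|\le CR^{-l}$ for $l=1:p+1$. If $c_0$ is small enough, then \eqref{eq:hard} satisfies Assumption~\ref{as:1}, each $h_j$ is $\frac12$-strongly convex, and $h_{j+1}-h_j$ is $\frac{\sigma}{5}$-Lipschitz on $\dom h$.
\end{lemma}

\begin{proof}
Put $t_i=b_i-\sum_{l<i}b_l$. For $i<i'$ we have $t_{i'}\le1-b_i\le1-t_i$, so the closed sets $\{t_i\ge2/3\}$ are disjoint. This is the first assertion.

We have $\|D^lb_i\|\le CR^{-l}$. Since $b_i\ge0$ and its gradient is $CR^{-2}$-Lipschitz, also $\|\nabla b_i\|^2\le CR^{-2}b_i$. The $b_i$ depend on different blocks, and $\sum_{l\le i}b_l\le4/3$ on $\{t_i\ge2/3\}$. Hence $\|\nabla t_i\|\le C/R$ on this set. The higher derivatives of $t_i$ are block diagonal, so $\|D^lt_i\|\le CR^{-l}$ for $l\ge2$. The chain rule gives the bound on $D^l\omega_i$.

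It follows that $\|D^lV\|\le CKR^{-l}$. By \eqref{eq:KR} and $\sigma\ge\epsilon$, in case (a),
\[
\|D^2F\|\le Cc_0KR^{-2}\le1,\qquad\|D^{p+1}F\|\le Cc_0\sigma^{1-p}KR^{-p-1}\le1 .
\]
In case (b), $V\equiv0$ and $F$ is linear. The initial gap is at most $Cc_0\sigma^2(NR+K)\le1$.

Finally, $-3\theta(\tau_i+s_i)=\max_a\{-3\theta(k_{i,a}\xi_{i,a}+s_i)\}$ is a maximum of $C$-Lipschitz functions with $C$-Lipschitz gradients. Near any point, all these terms but one have $s_i\equiv0$ and then depend on different blocks. So any partial sum of them becomes convex after adding $C\|(\xi,y)\|^2$, with $C$ independent of $N$. The assertions on $h_j$ and on $h=h_N$ follow for small $c_0$.
\end{proof}

\noindent The next lemma shows that there are no stationary points before the end of the chain. We regard $y$ as a block too.

\begin{lemma}\label{lem:stat}
Let $\nu\in[1,2]$ and $f_\nu=F_0+\nu\|F\|+h$. If $f_\nu$ has a subgradient at $x$ whose blocks all have norm at most $\epsilon$, then $\xi_i=Rk_i$ for all $i$. Consequently, at any point within distance $1$ of $x$, at least $3N/4$ blocks satisfy $\operatorname{sign}(\xi_i)=k_i$.
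\end{lemma}

\begin{proof}
We have $f_\nu(x)=c_0\sigma^2\hat f(\xi,y)$, where $\hat f=\varphi+\nu\Lambda\|y-V(\xi)\|$. Suppose that $i$ is the first index with $\xi_i\ne Rk_i$, so that $b_l=0$ for $l<i$. Since $c_0\sigma/\sqrt q>\epsilon$, it suffices to find a direction $d\neq0$, supported on one block, with $\hat f'(\xi,y;d)\le-\|d\|/\sqrt q$.

\emph{Case 1: $\tau_i+s_i\ge2$.} Move $\xi_i$ in the direction $d=Rk_i-\xi_i$. Then $\tau_i$ grows at the rate $R-\tau_i=\|d\|_\infty$, while $\|\xi_i\|_\infty$ grows at most at this rate, and $\theta'(\tau_i+s_i)=1$. By Lemma~\ref{lem:class} and \eqref{eq:KR}, the variation of $V$ and of the $s_l$ contributes at most $CK\|d\|/R\le\|d\|/\sqrt q$. So the derivative is at most $-2\|d\|_\infty+\|d\|/\sqrt q\le-\|d\|/\sqrt q$.

\emph{Case 2: $\tau_i+s_i<2$ and $y\ne y_i$.} Here $\tau_i<2\le R/3$, so $b_i=1$, $\omega_i=1$ and $V=y_i$. Move $y$ in the direction $d=y_i-y$. By the choice of $\Lambda$, the derivative is at most $-\|d\|$.

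\emph{Case 3: $\tau_i+s_i<2$ and $y=y_i$.} Again $\omega_i=1$, so $s_i=4$ and $\tau_i<-2$. Move $\xi_i$ in the direction $d=-\xi_i$. Locally $b_i\equiv1$, so $V$ and the $s_l$ do not change. The value $\tau_i$ increases, and $\|\xi_i\|_\infty$ decreases at the rate $\|d\|_\infty\ge\|d\|/\sqrt q$.

This proves the first assertion. For the second, a block with a wrong sign is at distance at least $\sigma R$ from the corresponding block of $x$. So there are at most $(\sigma R)^{-2}\le2N/R\le N/4$ such blocks.
\end{proof}

\subsection{The information argument}
We use the convention $\operatorname{sign}(0)=1$. A point \emph{hits} the index $i$ if $\operatorname{sign}(\xi_i)=k_i$. If it does not, then $\tau_i\le0$.

\begin{lemma}\label{lem:local}
Let $j<N$, and let $x$ be a point with $\tau_i<1$ for all $i>j$. Near $x$, the map $F$ is determined by $k_1,\dots,k_{j+1}$, and $h=h_{j+1}$. If also $\|y-y_{j+1}\|\ge1$, then $h=h_j$ near $x$.
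\end{lemma}

\begin{proof}
Near $x$ we have $b_{j+1}\equiv1$. Hence $\omega_i\equiv0$, $s_i\equiv0$ and $\theta(\tau_i+s_i)\equiv0$ for $i>j+1$. If $\|y-y_{j+1}\|\ge1$, then $s_{j+1}\equiv0$ and $\theta(\tau_{j+1}+s_{j+1})\equiv0$ as well.
\end{proof}

\begin{theorem}\label{th:lower}
There is $c=c(m,p)>0$ such that the following holds for small $\epsilon$. Suppose that a randomized algorithm returns an $(\epsilon,1)$-stationary point with probability at least $2/3$ on every instance with $g=\|\cdot\|$ that satisfies Assumption~\ref{as:1}. Let $Q$ and $W$ bound its numbers of evaluations and convex calls. Then:
\begin{enumerate}
\item for every $\alpha\in[\frac{p+1}{p},\frac{p+3}{p+1}]$, either $Q\ge c\,\epsilon^{-\alpha}/\log^2(1/\epsilon)$ or $W\ge c\,\epsilon^{-\alpha-m\beta}/\log^2(1/\epsilon)$;
\item whatever the value of $Q$, we have $W\ge c\,\epsilon^{-2}/\log^2(1/\epsilon)$.
\end{enumerate}
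\end{theorem}

\begin{proof}
For the first assertion, take case (a) with $q=m\log_2K+\lceil(m+5)\log_2(1/\epsilon)\rceil$, and draw the keys independently and uniformly. Suppose that $Q\le N/16$ and $W\le NK^m/256$. We fix the coins of the algorithm and show that it succeeds with probability less than $2/3$.

\emph{A simulation.} We answer the queries in stages. In stage $j$, starting with $j=0$, the keys $k_1,\dots,k_j$ have been revealed.
\begin{itemize}
\item For an evaluation at $x$, we reveal $k_{j+1}$ and answer as if $x$ hit no index $i>j$, using Lemma~\ref{lem:local}. The stage ends.
\item For a convex call with $\psi$, we compute $x=\argmin(h_j+\psi)$. If its $y$-block satisfies $\|y-y_{j+1}\|\ge1$, we answer with $x$ and the germ of $h_j$. Otherwise we reveal $k_{j+1}$ and answer with $x'=\argmin(h_{j+1}+\psi)$ and the germ of $h_{j+1}$, and the stage ends.
\end{itemize}
We stop if $j$ reaches $N/2$. The points $x$ above and the output of the algorithm are called \emph{tested}. Let $H$ be the event that a point tested in some stage $j$ hits an index $i>j$.

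\emph{The simulation is exact outside $H$.} For evaluations this is Lemma~\ref{lem:local}. For a convex call of the first kind, $h=h_j$ near $x$. So $x$ is a local, hence global, minimizer of the convex function $h+\psi$. For the second kind, Lemma~\ref{lem:class} gives
\[
\tfrac14\|x'-x\|^2\le(h_j+\psi)(x')-(h_j+\psi)(x)\le\tfrac\sigma5\|x'-x\| .
\]
Thus $\|x'-x\|<\sigma$, and $\tau_i<1$ at $x'$ for all $i>j$. So $h=h_{j+1}$ near $x'$, and $x'$ minimizes $h+\psi$.

\emph{The event $H$ is unlikely.} In the simulation, a point tested in stage $j$ is independent of the last $q-m\log_2K$ signs of each $k_i$ with $i>j$. There are at most $\epsilon^{-m-2}$ tested points and at most $\epsilon^{-2}$ indices. Hence $\Pr(H)\le\epsilon$.

\emph{Few keys are revealed.} Call a stage \emph{lucky} if it is ended by one of its first $\lfloor K^m/16\rfloor$ convex calls. Given the past, $y_{j+1}$ is uniform on $K^m$ cells at the start of stage $j$. Each call examines at most one cell, since distinct cells are at distance at least $2$. So a stage is lucky with probability at most $1/16$. By Markov's inequality, with probability at least $3/4$ there are at most $N/4$ lucky stages. At most $16W/K^m\le N/16$ other stages are ended by convex calls, and at most $N/16$ by evaluations. In that case the simulation ends with $j\le3N/8$.

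If, in addition, $H$ does not occur, the real output hits at most $3N/8$ indices. By Lemma~\ref{lem:stat} it is not $(\epsilon,1)$-stationary. The probability of success is therefore at most $1/4+\epsilon$, which proves the first assertion.

For the second assertion, take case (b). Now $F_0$ and $F$ do not depend on the keys, so evaluations are answered without testing a point or ending a stage. The same argument gives $W>N/256$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The function $\alpha+m\beta(\alpha)$ is decreasing, and it is less than $2$ at $\alpha=\frac{p+3}{p+1}$. So sufficiency follows from Theorem~\ref{th:upper}, applied with $\min\{\alpha,\frac{p+3}{p+1}\}$.

Conversely, let $(\alpha,w)$ be attainable. By \cite{CDHS20}, randomized algorithms need $\Omega(\epsilon^{-(p+1)/p})$ evaluations to reach $\|\nabla F_0\|\le2\epsilon$ when $D^pF_0$ is $1$-Lipschitz and the initial gap is $1$. For small $\epsilon$, the hard functions there also have $1$-Lipschitz gradients. Taking $F=0$ and $h=0$, we get $\alpha\ge\frac{p+1}{p}$. The second assertion of Theorem~\ref{th:lower} gives $w\ge2$. If $w<\alpha+m\beta(\alpha)$, then also $w<\alpha'+m\beta(\alpha')$ for some $\alpha'\in(\alpha,\frac{p+3}{p+1})$. This contradicts the first assertion of Theorem~\ref{th:lower} at $\alpha'$.
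\end{proof}

\section{Applications to least-squares and to explicit problems}\label{sec:appl}
\subsection{Nonlinear least-squares}
Theorem~\ref{th:upper} applies to $\|F(x)\|+h(x)$ by taking $F_0=0$. In the lower bounds, $F_0$ can be traded for one residual.

\begin{corollary}\label{cor:nls}
Both assertions of Theorem~\ref{th:lower} hold, with a smaller $c$, for problems $\min\|F(x)\|+h(x)$ that have $m+1$ residuals and satisfy Assumption~\ref{as:1}.
\end{corollary}

\begin{proof}
Add a variable $t\in\R$ to \eqref{eq:hard} and put
\[
\tilde f(x,t)=\big\|\tfrac12\big(F_0(x)-t,\ F(x)\big)\big\|+\tfrac3{10}\big(t+h(x)\big).
\]
By the Cauchy-Schwarz inequality, $\tilde f\ge\frac3{10}f$. Also $\tilde f(0,0)\le\frac3{10}f(0)+\frac12\|F(0)\|$ and $\|F(0)\|\le1$, so Assumption~\ref{as:1} holds. Each query for $\tilde f$ is answered by one query of the same type for $f$; for a convex call, we first minimize over $t$.

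Suppose that $S_{\tilde f}(x,t)\le\epsilon/4$. Then the norm has a subgradient $(\zeta_0,\zeta)$ at $(F_0(x)-t,F(x))$ with
\[
|\zeta_0-\tfrac35|\le\tfrac\epsilon2,\qquad\dist\big(0,\ \zeta_0\nabla F_0(x)+\nabla F(x)^T\zeta+\tfrac35\partial h(x)\big)\le\tfrac\epsilon2 .
\]
Here $\zeta$ is a subgradient of $(1-\zeta_0^2)^{1/2}\|\cdot\|$ at $F(x)$. Put $\nu=\frac53(1-\zeta_0^2)^{1/2}\in[1,2]$. For small $\epsilon$, each block of $\nabla F_0(x)=-x$ has norm at most $C\sigma R\sqrt q\le1/5$ on $\dom h$. So $f_\nu$ has a subgradient at $x$ whose blocks have norm at most $\frac56\epsilon(1+\frac15)=\epsilon$. Lemma~\ref{lem:stat} applies, and the proof of Theorem~\ref{th:lower} is unchanged.
\end{proof}

\subsection{Explicitly given convex terms}
One could hope to avoid the cost $\epsilon^{-m\beta}$ by inspecting $h$, for instance in order to build a dual problem or a semidefinite relaxation. We now show that this does not help in general.

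Suppose that the algorithm receives a program of length $L$ that evaluates $h$ at rational points in polynomial time. It still learns $F$ through evaluations, but it may perform any computation, and we count the steps of a randomized multitape Turing machine. We use the nonuniform form of the strong exponential time hypothesis \cite{IP01}.

\begin{assumption}\label{as:seth}
There is no $\gamma>0$ such that satisfiability of CNF formulas with $q$ variables and length $S$ is decided by Boolean circuits of size $2^{(1-\gamma)q}S^{\mathcal O(1)}$.
\end{assumption}

\begin{theorem}\label{th:time}
Let Assumption~\ref{as:seth} hold. Fix $p\ge2$, $\alpha\in[\frac{p+1}{p},\frac{p+3}{p+1})$, $\gamma\in(0,1)$ and $B>0$. For all sufficiently large $m$, there is no algorithm that, for every small $\epsilon$ and on every explicit instance with $g=\|\cdot\|$ satisfying Assumption~\ref{as:1},
\begin{enumerate}
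\item returns an $(\epsilon,1)$-stationary point with probability at least $2/3$,
\item makes at most $\epsilon^{-\alpha+\gamma}$ evaluations, at points of at most $(L/\epsilon)^B$ bits, and
\item runs in time $(L/\epsilon)^B\epsilon^{-(1-\gamma)m\beta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We adapt the student-teacher argument of Kraj\'{\i}\v{c}ek, Pudl\'ak and Takeuti \cite{KPT91}. Suppose that such an algorithm exists. Let $q$ be a large multiple of $m$, and choose a rational $\epsilon$ for which case (a) gives $K=2^{q/m}$. Then keys and cells determine each other, and $2^q$ is of order $\epsilon^{-m\beta}$.

Call a Boolean circuit on $q$ inputs a \emph{puzzle} if its description has length at most $S$ and it accepts exactly one input. Given puzzles $\chi_1,\dots,\chi_N$, let $k_i$ be the input accepted by $\chi_i$.

\emph{The function $h$ can be evaluated from the puzzles.} For each $i$, apply $\chi_i$ to $\operatorname{sign}(\xi_i)$ and to the key of a cell nearest to $y$. If one of them is accepted, we know $k_i$. Otherwise $\tau_i\le0$ and $s_i=0$, so $b_i=1$ and $\theta(\tau_i+s_i)=0$. This gives a program for $h$ of length $L=(S/\epsilon)^{\mathcal O(1)}$. In this proof, exponents written $\mathcal O(1)$ depend only on $p$ and $B$, and not on $m$.

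\emph{The algorithm solves some puzzle unaided.} Draw the $\chi_i$ independently from any distribution $\mathcal D$ on puzzles, and run the algorithm. When it asks for evaluation number $j+1$, use the puzzles to check whether the point hits an index $i>j$. If so, stop. If not, answer from $k_1,\dots,k_{j+1}$ by Lemma~\ref{lem:local}. Check the output in the same way.

There are at most $N/2$ evaluations. So, by Lemma~\ref{lem:stat}, with probability at least $2/3$ the run finds a key $k_i$ that has not been used in any answer. For some fixed $i$, this happens with probability at least $1/(2N)$. By averaging, we may fix the coins, the other puzzles and their keys. Converting the machine to a circuit \cite{PF79}, we obtain a circuit of size
\[
(S/\epsilon)^{\mathcal O(1)}\epsilon^{-(1-\gamma)m\beta}
\]
that solves a puzzle drawn from $\mathcal D$ with probability at least $1/(2N)$.

\emph{Conclusion.} Apply this repeatedly, with $\mathcal D$ uniform on the puzzles not solved so far. There are at most $2^{S+1}$ puzzles, so $\mathcal O(NS)$ circuits together solve all of them, and their answers can be checked.

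By \cite{VV86}, adding random parity constraints to a satisfiable formula leaves exactly one solution with probability $\Omega(1/q)$, and this adds no inputs. After polynomially many repetitions, one choice of the random bits works for all formulas of a given length. If $m$ is large in terms of $p$, $B$, $\gamma$ and $\beta$, the resulting circuits for satisfiability have size $2^{(1-\gamma/2)q}S^{\mathcal O(1)}$. Other values of $q$ are handled by padding. This contradicts Assumption~\ref{as:seth}.
\end{proof}

\begin{remark}
Under Assumption~\ref{as:seth}, Theorem~\ref{th:time} rules out any implementation of the rate of \cite{NN25}, for general $h$ and $p\ge2$, whose running time is a polynomial of degree independent of $m$. All our lower bounds use a specially built $h$ and a dimension that grows polynomially in $1/\epsilon$. We have not determined the trade-off for a fixed elementary $h$, such as a linear function. We also do not know whether the subpolynomial factors in Theorem~\ref{th:upper} can be removed.
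\end{remark}

\end{document}
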